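# What additive high-dimensional controls can hide: minimax variable screening for predictors with a Gaussian component

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether variable screening can adjust for arbitrarily many controls when no sparsity or smoothness is imposed on their effects. Each predictor is assumed to contain independent Gaussian noise whose variance has a known positive lower bound. We construct a utility that vanishes for every conditionally irrelevant predictor, whatever the response, and that does not use the controls. For power, we assume that an increasing transformation of the response is the sum of two terms. One is a locally Lipschitz function of the predictor and boundedly many other predictors. The other is a remainder that may depend arbitrarily on the controls. With $n$ observations and $p\le\exp(n^\xi)$ predictors, $\xi<1$, effects of size $C/\sqrt{\log n}$ are found when the remainder is bounded. Second differences of that size are found when it is sub-Gaussian. Both rates are minimax optimal once the number of controls is much larger than $n^2$, even for well-conditioned Gaussian designs. In the sub-Gaussian case, small linear effects of fixed size can be hidden from every procedure.

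**MSC2020 subject classifications:** Primary 62G10, 62C20; secondary 62G08, 30D20.

**Keywords and phrases:** Conditional independence, entire function, inverse regression, sure screening, unmeasured confounding.

## 1. Introduction

Variable screening reduces a very large pool of predictors to a short list that should contain all the important ones. Since Fan and Lv (2008), most procedures have ranked predictors by their marginal association with the response. Dependence among the variables can defeat such a ranking in two ways. An unimportant predictor may inherit an association from other variables, and the effect of an important predictor may be cancelled by them. Sure screening theorems usually exclude cancellation by assuming that every important predictor has a large population utility.

Conditional screening adds control variables to the problem (Barut, Fan and Verhasselt, 2016). Model-free versions include Wen et al. (2018), Tong et al. (2023) and Fang et al. (2026). Ke (2023) set a more demanding goal: to retain every predictor that matters given all the other predictors and arbitrarily many controls, with error bounds free of the dimension of the controls. That procedure uses inverse regression to assess one marginal and one conditional independence statement. Together, the two statements are equivalent to independence of the response from all the variables. The utilities therefore need not vanish for unimportant predictors, and their separation from the important ones is an assumption of the theory.

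Several results suggest that this goal is out of reach. Conditional independence cannot be tested without restrictions (Shah and Peters, 2020; see Sutherland, 2026, for the pointwise problem). Even in linear models, methods for dense coefficients need a sample size that grows polynomially with the dimension (Kong and Valiant, 2018; Lu, 2026), or they need further structure (Lin et al., 2026; Xiong et al., 2026). Knockoffs require a model for the law of the predictors (Candès et al., 2018). In the partially linear model, Gaussian noise in the predictor is a barrier to higher-order robustness against nuisance errors (Jin, Mackey and Syrgkanis, 2025).

In this paper, we show that Gaussian noise becomes an advantage beyond linear effects. Suppose each predictor contains such noise, with a known lower bound on its variance. Firstly, a simple inverse regression statistic then makes no false selection with high probability, for any response and any controls. Secondly, suppose the controls enter additively after an unknown increasing transformation of the response. They then cannot cancel an appreciable curvature if the remainder is sub-Gaussian, or any appreciable effect if it is bounded. Our signal condition concerns the effect itself, and a lower bound on the utility is proved from it. Thirdly, the resulting logarithmic rates are optimal among all procedures, including those that use the controls. To our knowledge, no earlier screening theorem recovers smooth conditional effects without a sparsity, smoothness or dimension restriction on the controls, or a signal assumption on the utility.

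Our argument has several antecedents. Conditional characteristic functions underlie the dependence measure of Ke and Yin (2020). The observation that noise in a predictor smooths confounding, so that jumps and kinks must be direct effects, comes from regression discontinuity and kink designs (Lee, 2008; Card et al., 2015; Eckles et al., 2020). Our effects may be smooth or even polynomial. Janzing et al. (2009) and Schennach and Hu (2013) use nonlinearity for identification in latent variable models with mutually independent errors, whereas our confounder and remainder may be arbitrarily dependent. One step of our proof resembles identification at infinity (D'Haultfœuille and Maurel, 2013). The use of entire functions follows Cramér's theorem and its stability theory (Linnik and Ostrovskii, 1977).

Section 2 develops the procedure and its theory. Section 3 gives examples and Section 4 discusses limitations. Proofs are in the appendix.

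## 2. Conditional screening by high-frequency inverse regression

### 2.1. Methodology

Let $Y\in\mathbb R$ be the response, $\mathbf X=(X_1,\ldots,X_p)$ the predictors and $\mathbf W\in\mathbb R^{p_0}$ the controls. We observe $n$ independent copies. The active set is

$$\mathcal A:=\{j: X_j\not\perp\!\!\!\perp Y\mid(\mathbf X_{-j},\mathbf W)\}.$$

Our only condition on the design involves a known constant $\sigma\in(0,1)$.

**(C1)** For each $j$, $EX_j^2\le1$ and $X_j=U_j+\sigma Z_j$, where $Z_j\sim N(0,1)$ is independent of $(U_j,\mathbf X_{-j},\mathbf W)$.

Neither $U_j$ nor $Z_j$ is observed. Condition (C1) holds for every standardized Gaussian design with $\operatorname{Var}(X_j\mid\mathbf X_{-j},\mathbf W)\ge\sigma^2$. It also holds for an arbitrary design perturbed by independent Gaussian noise, subject to the moment bound. By induction on the coordinates, (C1) makes the law of $\mathbf X$ given $\mathbf W$ equivalent to Lebesgue measure. Hence $\mathcal A$ is the smallest set for which $Y\perp\!\!\!\perp\mathbf X\mid(\mathbf X_{\mathcal A},\mathbf W)$.

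**Proposition 1.** *Assume (C1).*

1. *If $j\notin\mathcal A$, then for every real $t$,*
$$|E(e^{itX_j}\mid Y,\mathbf X_{-j})|\le e^{-\sigma^2t^2/2}\quad\text{almost surely.}\tag{1}$$
2. *Let $Y=\Psi\{h(X_j)+G\}$, where $\Psi$ is strictly increasing, $h$ is continuous and $Z_j$ is independent of $(U_j,G)$. Suppose $|E(e^{itX_j}\mid Y)|\le e^{-\sigma^2t^2/2}$ almost surely for every $t$. Then $h$ is a polynomial of degree at most two. If $Ee^{c|G|}<\infty$ for some $c>0$, then $h$ is affine.*

The second statement shows that a marginal inequality can detect a conditional effect under arbitrary dependence between $U_j$ and $G$.

It also gives identification. Suppose $Y=h_1(X_j)+G_1=h_2(X_j)+G_2$ are two such representations, and apply the statement to $Y-h_2(X_j)$. If $G_1$ has an exponential moment, then $h_1-h_2$ is affine. The nonlinear part of the effect is thus determined by the law of $(X_j,Y)$, with no instrument and no observed confounder.

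### 2.2. Utility measures and deviation bounds

Fix an interaction order $r\ge1$, and let $n\ge2$ and $p\ge\max(r,2)$. Let $\mathcal B_j$ be the class of events

$$B=\{Y\le y,\ X_l\in I_l\text{ for all }l\in S\},$$

where $y\in\mathbb R$, the $I_l$ are intervals, $j\notin S$ and $|S|\le r-1$. With $\mathcal G_n:=\{l/\sqrt n:1\le l\le n\}$, define

$$w_j:=\max_{t\in\mathcal G_n}\ \sup_{B\in\mathcal B_j}\Big\{\big|E(\mathbf 1_Be^{itX_j})\big|-P(B)e^{-\sigma^2t^2/2}\Big\}.$$

The sample utility $\widehat w_j$ replaces both expectations by sample means. For $r=1$ it is a marginal statistic. Sorting the responses and taking cumulative sums then gives all $p$ utilities in $O(n^2p)$ operations.

**Theorem 1.** *Let $\tau_n:=15\sqrt{r\log(np)/n}$. For every distribution,*

$$P\Big(\max_j|\widehat w_j-w_j|>\tau_n\Big)\le\frac3{np}.$$

*Under (C1), $w_j=0$ for all $j\notin\mathcal A$.*

The main task is to bound $w_j$ from below for an active predictor. Fix $K>0$ and an integer $k\ge0$, and consider the following condition on an index $j$.

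**(C2)** $Y=\Psi_j\{h_j(X_j,\mathbf X_{S_j})+G_j\}$, where $\Psi_j$ is strictly increasing, $j\notin S_j$, $|S_j|\le r-1$, and $Z_j$ is independent of $(U_j,\mathbf X_{S_j},G_j)$. For all $\mathbf x,\mathbf x'$ and all $u\ge1$,

$$|h_j(\mathbf x)-h_j(\mathbf x')|\le Ke^{K(\|\mathbf x\|+\|\mathbf x'\|)}\|\mathbf x-\mathbf x'\|,\qquad P(|G_j|>Ku^k)\le2e^{-u^2}.$$

All of $\Psi_j,h_j,S_j$ and $G_j$ are unknown. Subject to its tail bound, $G_j$ may be any measurable function of the controls, the other predictors and independent noise. The values $k=0,1,2$ describe bounded, sub-Gaussian and sub-exponential remainders.

Write $\nabla_a$ for the forward difference with step $a$ in the first argument, and $\nabla_a^m$ for its $m$th iterate.

**Theorem 2.** *Assume (C1), and (C2) for the index $j$. Fix an integer $m\ge1$ and $\pi_0\in(0,1]$. There are $c,C,\tau_0>0$, depending only on $(\sigma,K,k,r,m,\pi_0)$, with the following property. Suppose $n^{-1/2}\le\tau\le\tau_0$ and $w_j\le\tau$, and put $\Lambda:=\sqrt{\log(1/\tau)}$.*

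1. *For every $a\in(0,\sigma]$,*
$$P\big(|\nabla_a^mh_j(X_j,\mathbf X_{S_j})|>C\Lambda^{k-m}\big)<\pi_0.$$
2. *If $S_j$ is empty and $h_j$ extends to an entire function with $|h_j(z)|\le Ke^{K|z|}$, then*
$$\max_{|z|\le c\Lambda}|h_j(z)-h_j(0)|\le C\Lambda^k.$$

### 2.3. The screening procedure

We select

$$\widehat{\mathcal A}:=\{j:\widehat w_j>\tau_n\}.$$

This requires only $\sigma$ and $r$. The size of an effect is measured as follows, for an integer $m>k$.

**(C3)** For some $a\in(0,\sigma]$, $P\big(|\nabla_a^mh_j(X_j,\mathbf X_{S_j})|\ge\delta\big)\ge\pi_0$.

For $m=1$, this says that moving $X_j$ changes $h_j$ by at least $\delta$ for a fraction $\pi_0$ of the population. For $m=2$, it requires curvature of that size.

**Theorem 3 (Sure screening and exact recovery).** *Assume (C1). There are $C,\tau_*>0$, depending only on $(\sigma,K,k,r,m,\pi_0)$, such that the following statements hold together with probability at least $1-3/(np)$.*

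1. *$\widehat{\mathcal A}\subseteq\mathcal A$.*
2. *If $\tau_n\le\tau_*$, then $\widehat{\mathcal A}$ contains every $j$ that satisfies (C2) and (C3) with*
$$\delta\ge C\{\log(1/\tau_n)\}^{-(m-k)/2}.$$

*If the second statement covers every active predictor, then $\widehat{\mathcal A}=\mathcal A$, and all active predictors rank above all inactive ones.*

Nothing in Theorem 3 depends on $p_0$ or on $|\mathcal A|$. For fixed $\delta$, a sample size $n\ge C'\log p$ is enough.

### 2.4. Optimality

The next theorem is a converse to the second statement of Theorem 2. An effect that is small on a complex disc of radius of order $\sqrt{\log n}$ can be hidden by Gaussian controls. Put $\bar\sigma:=\sqrt{1-\sigma^2}$.

**Theorem 4.** *Let $k\in\{0,1\}$. There are $c\in(0,1)$ and $C>0$, depending only on $\sigma$, such that the following holds for $n\ge C$, $p_0\ge n^2$ and $R_n:=C\sqrt{\log n}$. Let $h$ be a nonconstant entire function, real on $\mathbb R$, with*

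$$\max_{|z|\le R_n}|h(z)-h(0)|\le cKR_n^k.$$

*Let $\widetilde{\mathcal A}$ be any procedure based on the sample of $(\mathbf X,\mathbf W,Y)$ that selects at most $d$ predictors. Then there are an index $J$ and a distribution with these properties:*

- *$(\mathbf X,\mathbf W)$ is centered Gaussian, satisfies (C1), and has covariance eigenvalues in $[1-\bar\sigma,1+\bar\sigma]$;*
- *$Y=h(X_J)+G$, where $G$ is a function of $\mathbf W$ and independent noise that satisfies the tail bound in (C2);*
- *$\mathcal A=\{J\}$, and*
$$P(J\in\widetilde{\mathcal A})\le\frac dp+\frac1n+\frac{Cn}{\sqrt{p_0}}.$$

**Corollary 1 (Minimax signal strength).** *Fix $k\in\{0,1\}$, $m>k$ and $\xi\in(0,1)$. Let $\log p\le n^\xi$ and $p_0/n^2\to\infty$. Consider the distributions that satisfy (C1) and whose active predictors all satisfy (C2) and (C3). There are constants $c,C>0$ for which the following hold.*

1. *If $\delta\ge C(\log n)^{-(m-k)/2}$, then $P(\widehat{\mathcal A}=\mathcal A)\to1$ uniformly.*
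2. *If $\delta\le c(\log n)^{-(m-k)/2}$, then every procedure of model size $d=o(p)$ has $\inf P(\mathcal A\subseteq\widetilde{\mathcal A})\to0$. The infimum may be restricted to Gaussian designs with $|\mathcal A|=1$.*

## 3. Examples

**Example 1.** Model 2 of Ke (2023) is

$$Y=\tfrac23(X_1-\tfrac12X_4)+\sin\{\tfrac\pi2(X_2-\tfrac12X_4)\}+\tfrac13(X_3-\tfrac12X_4+1)^2+|X_5|\varepsilon.$$

The design is Gaussian with all correlations equal to $1/2$, except that $X_5$ is independent of the rest. The active predictor $X_4$ is independent of $Y$.

Take any number of further coordinates as controls, and add to $Y$ any function of them with a fixed sub-exponential tail bound. Then (C1) holds with $\sigma^2=1/2$. Because of the sine term, $X_4$ satisfies (C2) and (C3) with $r=4$, $k=2$, $m=3$ and a fixed $\delta$. It is selected with high probability once $n\ge C\log p$, whichever function was added.

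**Example 2.** Suppose $r=1$, $k=1$, $X_j\sim N(0,1)$ and $h_j=\beta h_0$ with $|\beta|\le1$. Take the dimensions as in Corollary 1 and $n$ large. The detectable size of $\beta$ depends strongly on the shape $h_0$.

| $h_0(x)$ | Selected if $\lvert\beta\rvert$ exceeds | Can be hidden from every procedure if $\lvert\beta\rvert$ is below |
|---|---|---|
| $x$ | – | $c$ |
| $x^m$, $m\ge2$ | $C(\log n)^{-(m-1)/2}$ | $c(\log n)^{-(m-1)/2}$ |
| $\sin x$ | $\exp(-c\sqrt{\log n})$ | $\exp(-C\sqrt{\log n})$ |
| $\lvert x\rvert$ | $C(\log n)^{3/2}\sqrt{\log(np)/n}$ | – |

A dash means that no claim is made. The first three rows follow from Theorems 1, 2 and 4. The last is proved in Appendix A.7. Thus the same procedure attains the parametric rate, up to logarithmic factors, for an effect with a kink.

## 4. Discussion

Gaussian noise in a predictor makes every indirect association with the response extremely smooth. Under (C2), a direct effect preserves this smoothness only if it is nearly a polynomial of low degree. This permits conditional screening with a sample size that does not depend on the controls, and Theorem 4 shows that the logarithmic rates are unavoidable.

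The results have clear limits. Protection against false selections is model-free, but the power theory requires (C2). It does not cover categorical responses or general interactions with the controls, and (C1) excludes discrete predictors. Interactions of order $r$ require a search over order $p^r$ subsets. Optimality is proved only for $k\in\{0,1\}$. Finally, the constants are large and we have not studied numerical performance.

## Appendix A: Main proofs

Throughout, $\varphi_s$ is the $N(0,s^2)$ density, extended to $\mathbb C$, and $\varphi=\varphi_1$. Constants $c,C$ may change from line to line.

### A.1. A minimum modulus theorem

**Lemma 1** (Cartan's estimate; Levin, 1980, Chapter I, Theorem 11, with relaxed constants). *Let $f$ be holomorphic on $|z-z_0|\le6\rho$, with $f(z_0)\ne0$ and $|f|\le e^\ell|f(z_0)|$ there. For $0<\eta\le1$, there are finitely many open discs, with radii summing to at most $\eta\rho$, outside which*

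$$\log|f(z)/f(z_0)|\ge-\{6+\log(1/\eta)\}\ell\qquad(|z-z_0|\le\rho).$$

We record two consequences, both obtained with $\eta=1/8$.

**(R1)** Some circle centered at $z_0$, with radius in $[\rho/2,\rho]$, misses all the discs. On this circle $|f|\ge e^{-9\ell}|f(z_0)|$.

**(R2)** Let $f$ be entire with $|f|\le e^\ell$ on $|z|\le13R$. If $|f|\le e^{-\ell'}$ on a subset of $[-R,R]$ of measure at least $R$, then $|f|\le e^{(9\ell-\ell')/10}$ on $|z|\le R$.

For (R2), take $|z_0|\le R$ with $f(z_0)\ne0$, and $\rho=2R$. The discs cover real measure at most $R/2$, so they miss a point of the subset. At that point Lemma 1 gives $-\ell'-\log|f(z_0)|\ge-9\{\ell-\log|f(z_0)|\}$, which is the claim.

### A.2. Proof of Proposition 1

If $j\notin\mathcal A$, then

$$E(e^{itX_j}\mid Y,\mathbf X_{-j},\mathbf W)=e^{-\sigma^2t^2/2}E(e^{itU_j}\mid\mathbf X_{-j},\mathbf W),$$

which gives (1).

For the second statement, let $L=h(X_j)+G$ and $F_\omega(z)=E\{e^{i\omega G}\varphi_\sigma(z-U_j)\}$ for real $\omega$. The complex measure $E(e^{i\omega L};X_j\in dx)$ has the continuous density $e^{i\omega h}F_\omega$. Since $L$ is a function of $Y$, its Fourier transform is bounded by $e^{-\sigma^2t^2/2}$. By Fourier inversion the density extends to an entire function $\widetilde F_\omega$. Both $F_\omega$ and $\widetilde F_\omega$ are bounded in modulus by $\sigma^{-1}e^{|z|^2/(2\sigma^2)}$.

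For all small $\omega>0$ we have $F_\omega(0)\ne0$. Hence $h$ is analytic near zero, where

$$i\omega h'=\widetilde F_\omega'/\widetilde F_\omega-F_\omega'/F_\omega.$$

So $h'$ has a meromorphic continuation to $\mathbb C$ with only simple poles. Each residue, multiplied by $i\omega$, is an integer for every small $\omega>0$. There are therefore no poles.

Thus $h$ agrees near zero with an entire function $\tilde h$, and $\widetilde F_\omega=e^{i\omega\tilde h}F_\omega$ on $\mathbb C$ for every real $\omega$. By continuity, $h=\tilde h$ on $\mathbb R$. Hadamard's factorization theorem shows that $\tilde h$ is a polynomial of degree at most two.

Let $\alpha$ be its quadratic coefficient. If $G$ has an exponential moment, $F_\omega(0)$ is real analytic in $\omega$, so it is nonzero for arbitrarily large $\omega$. Fix such an $\omega$ and apply (R1) to $F_\omega$ with $\rho\to\infty$. On the resulting circles $\operatorname{Re}(i\omega\tilde h)\le C\rho^2/\sigma^2+O(1)$, with $C$ absolute. Hence $|\omega\alpha|\le4C/\sigma^2$, which forces $\alpha=0$. ∎

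### A.3. Proof of Theorem 1

The last assertion follows from (1) and $w_j\ge0$.

Put $\ell=r\log(np)$. Fix $j$, a set $S$ of size $r-1$, and a function $g$ among $1$, $\cos(t\,\cdot)$ and $\sin(t\,\cdot)$, $t\in\mathcal G_n$. Smaller sets $S$ are covered by taking $I_l=\mathbb R$. Let $\Delta$ be the supremum, over the corresponding events $B$, of the absolute deviation of the sample mean of $\mathbf 1_Bg(X_j)$ from its expectation.

These events cut out at most $n^{2r}$ subsets of the sample. Symmetrization and the sub-Gaussian maximal inequality give

$$E\Delta\le2\sqrt{2\log(2n^{2r})/n}\le4\sqrt{\ell/n}.$$

The bounded differences inequality then gives $P(\Delta>6\sqrt{\ell/n})\le e^{-2\ell}$. There are at most $3np^r\le3e^\ell$ choices of $(j,S,g)$. So, outside an event of probability $3/(np)$, every $|\widehat w_j-w_j|$ is at most $6(1+\sqrt2)\sqrt{\ell/n}\le\tau_n$. ∎

### A.4. Proof of Theorem 2

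The core of the proof is a quantitative form of Proposition 1.

**Lemma 2.** *Fix $c_0>0$ and an integer $m\ge1$. There are $A,C,R_0\ge1$, depending only on $(c_0,m)$, with the following property. Let $R\ge R_0$ and $\epsilon=e^{-AR^2}$. Suppose that a continuous function $h$ with $h(0)=0$ and random variables $U,Z,G,L$ satisfy:*

- *(a) $Z\sim N(0,1)$ is independent of $(U,G)$, and the density $Q(x)=E\varphi(x-U)$ of $X=U+Z$ has $Q(0)\ge c_0$;*
- *(b) $P(|G|>1)\le\epsilon$;*
- *(c) $|L-h(x)-G|\le\epsilon$ whenever $|x|\le R$ and $|X-x|\le\epsilon^2$;*
- *(d) $|E(\mathbf 1\{L\le y\}e^{itX})|\le e^{-t^2/2}+\epsilon^4$ for all $y$ and all $|t|\le\epsilon^{-3}$.*

*Then $|\nabla_a^mh(0)|\le CR^{-m}$ for $0<a\le1$. If, in addition, $h$ is entire and $|h|\le e^{R^2}$ on $|z|\le13R$, then $|h|\le C$ on $|z|\le R/2$.*

*Proof.* Put $N=R^2$. Constants in this proof depend only on $(c_0,m)$. In particular they do not depend on $A$, which is chosen large at the end.

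*Step 1: entire approximations.* Let $\psi:\mathbb R\to\mathbb C$ be supported in $[-5,5]$, with Lipschitz constant $\|\psi\|$. Put $\phi_\psi(t)=E\{\psi(L)e^{itX}\}$ and $M=\epsilon^{-3}$. Since $\psi(L)=-\int\psi'(y)\mathbf 1\{L\le y\}\,dy$, condition (d) gives

$$|\phi_\psi(t)|\le10\|\psi\|(e^{-t^2/2}+\epsilon^4)\qquad(|t|\le M).$$

Define $t_0\in(0,M)$ by $e^{-t_0^2/2}=\epsilon^4$, and set

$$\mathcal T\psi(z)=\frac1{2\pi}\int_{-t_0}^{t_0}\Big(1-\frac{|t|}M\Big)\phi_\psi(t)e^{-itz}\,dt.$$

This function is entire, and $|\mathcal T\psi(z)|\le C\|\psi\|e^{|z|^2/2}$.

For real $x$, extending the integral to $[-M,M]$ changes it by at most $C\|\psi\|M\epsilon^4=C\|\psi\|\epsilon$. The extended integral equals $E\{\psi(L)f_M(x-X)\}$, where $f_M(u)=(1-\cos Mu)/(\pi Mu^2)$ is the Fejér density. This density puts mass at most $2\epsilon$ outside $[-\epsilon^2,\epsilon^2]$.

The conditional density $\varphi(\cdot-U)$ of $X$ given $(U,G)$ is bounded by one and is 1-Lipschitz. We may therefore use (c) to replace $\psi(L)$ by $\psi(h(x)+G)$, and then replace $E\{f_M(x-X)\mid U,G\}$ by $\varphi(x-U)$. Each replacement costs $O(\|\psi\|\epsilon)$. Hence

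$$\mathcal T\psi(x)=E\{\psi(h(x)+G)\varphi(x-U)\}+O(\|\psi\|\epsilon)\qquad(-R\le x\le R).\tag{2}$$

*Step 2: the set $\mathcal E=\{x\in[-R,R]:|h(x)|\le3\}$ has measure at least $R$.* Let $\psi$ be the trapezoidal function equal to one on $[-1,1]$ and zero outside $[-2,2]$. By (2) and (b), $|\mathcal T\psi|\le C\epsilon$ on $[-R,R]\setminus\mathcal E$, while $|\mathcal T\psi(0)|\ge c_0-C\epsilon$. If the claim failed, (R2) would give $|\mathcal T\psi(0)|\le e^{CN-AN/10}$. This is impossible for large $A$.

*Step 3: an approximate identity in the complex plane.* Let $\chi$ be the trapezoidal function equal to one on $[-4,4]$ and zero outside $[-5,5]$. Put $\psi_\lambda(y)=e^{\lambda y}\chi(y)$ and

$$F(z,\lambda)=\mathcal T\psi_\lambda(z),\qquad F_0(z,\lambda)=E\big[e^{\lambda G}\mathbf 1\{|G|\le1\}\varphi(z-U)\big].$$

A dot denotes differentiation in $\lambda$. The functions $F,F_0,\dot F,\dot F_0$ and $Q$ are entire, and they are bounded by $e^{CN}$ for $|z|\le13R$, $|\lambda|\le6N$.

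Apply (2) to $\psi_\lambda(y)$ and $y\psi_\lambda(y)$. For $x\in\mathcal E$ and $|\lambda|\le6N$, this gives

$$F=e^{\lambda h}F_0+O(e^{CN}\epsilon),\qquad\dot F=e^{\lambda h}(hF_0+\dot F_0)+O(e^{CN}\epsilon).$$

Define

$$Q_1(z)=\dot F(z,0)-\dot F_0(z,0),\qquad D=Q(\dot FF_0-F\dot F_0)-Q_1FF_0.$$

Substitution shows that

$$Q_1-hQ=O(e^{CN}\epsilon)\quad\text{on }\mathcal E,\tag{3}$$

and that $D$, $F(\cdot,0)-Q$ and $F_0(\cdot,0)-Q$ obey the same bound on $\mathcal E$. These last three functions are entire in $z$. By (R2), for $|z|\le R$ and $|\lambda|\le6N$,

$$|D(z,\lambda)|+|F(z,0)-Q(z)|+|F_0(z,0)-Q(z)|\le e^{CN-AN/10}.\tag{4}$$

*Step 4: where $Q$ can be small.* Choose $u_0>0$ with $\varphi(u_0)\le c_0/2$. Then $P(|U|\le u_0)\ge c_0/2$, so $Q\ge c_1>0$ on $[0,m]$. Since $|Q(z)|\le e^{|z|^2/2}$, Cauchy's estimate gives $\rho_0>0$ such that $|Q|\ge c_1/2$ within distance $\rho_0$ of $[0,m]$.

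Fix $x\in[0,m]$ and $\rho\in[\rho_0,R]$. Apply Lemma 1 at $x$ with $\ell=C\rho^2$ and $\eta=e^{-N/\rho^2}/8$. This gives a constant $C_1$ such that

$$|Q(z)|\ge e^{-C_1N}\tag{5}$$

on $|z-x|\le\rho$, outside finitely many discs with total radius at most $\rho e^{-N/\rho^2}/8$. Enlarge $C_1$ so that $e^{-C_1}\le c_1/2$.

*Step 5: the function $H=Q_1/Q$ satisfies $|H(z)|\le C$ whenever $|z|\le R$ and (5) holds.* Fix such a $z$. For large $A$, (4) gives $|F(z,0)F_0(z,0)|\ge e^{-CN}$. Apply (R1) in the variable $\lambda$ to $FF_0$, with $\rho=N$. There is a circle $|\lambda|=\varrho\in[N/2,N]$ on which $|FF_0|\ge e^{-CN}$. On that circle, both $|F|$ and $|F_0|$ therefore lie in $[e^{-CN},e^{CN}]$. For large $A$, (4) now gives

$$\Big|\frac{\dot F}F-\frac{\dot F_0}{F_0}-H(z)\Big|=\frac{|D|}{|QFF_0|}\le1\qquad(|\lambda|=\varrho).$$

Choose $\lambda_0$ on the circle with $\lambda_0H(z)=\varrho|H(z)|$. Integrate along a semicircle from $-\lambda_0$ to $\lambda_0$ and take real parts:

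$$2\varrho|H(z)|\le\Big[\log|F/F_0|\Big]_{-\lambda_0}^{\lambda_0}+\pi\varrho\le CN.$$

This proves the claim.

*Step 6: derivatives of $H$.* Fix $x\in[0,m]$. For each $\rho=2^{-i}R\ge\rho_0$, $i\ge1$, keep those discs from Step 4 that meet the annulus $\rho/2\le|z-x|\le\rho$. Each of them is at distance at least $\rho/4$ from $x$.

Let $\Omega$ be the disc $|z-x|<R/2$ with the closures of all the kept discs removed. Its boundary consists of finitely many circular arcs, and (5) holds on its closure. Cauchy's formula on $\Omega$ and Step 5 give, for $1\le l\le m$,

$$|H^{(l)}(x)|\le C\Big(R^{-l}+\sum_\rho\rho^{-l}e^{-N/\rho^2}\Big)\le CR^{-l}\Big(1+\sum_{i\ge1}2^{il}e^{-4^i}\Big)\le CR^{-l}.\tag{6}$$

*Step 7: conclusion.* By (3), $|h-H|\le e^{-N}$ on $\mathcal E\cap[0,m]$ for large $A$. If $[0,m]\not\subseteq\mathcal E$, continuity gives $x\in[0,m]$ with $|h(x)|=3$. Both $0$ and $x$ belong to $\mathcal E$, so (6) implies $3\le2e^{-N}+Cm/R$. This is false for large $R$. Hence $[0,m]\subseteq\mathcal E$, and

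$$|\nabla_a^mh(0)|\le\sup_{[0,m]}|H^{(m)}|+2^me^{-N}\le CR^{-m}.$$

Finally, let $h$ be entire with the stated bound. By (3) and (R2), $|Q_1-hQ|\le e^{CN-AN/10}$ on $|z|\le R$. Step 4, with $x=0$ and $\rho=R$, provides a circle about zero with radius in $[R/2,R]$ on which (5) holds. There $|h|\le|H|+1\le C$ for large $A$. The maximum principle completes the proof. ∎

*Proof of Theorem 2.* Fix $a\in(0,\sigma]$ and write $\mathbf V=\mathbf X_{S_j}$. Suppose $P(|\nabla_a^mh_j(X_j,\mathbf V)|\ge\delta)\ge\pi_0$. For the first statement it suffices to show that $\delta\le C\Lambda^{k-m}$.

Put $K_1=\sqrt{5r/\pi_0}$ and $c_0=\sigma\pi_0/(10K_1)$, and take $A$ from Lemma 2. Define

$$\epsilon=\tau^{1/(2r+4)}=e^{-AR^2},\qquad b=K(2AR^2)^{k/2}.$$

Then $R$ is a constant multiple of $\Lambda$, and $P(|G_j|>b)\le2\epsilon^2$. We take $\tau_0$ small, so that $R$ is large.

Partition $[-K_1,K_1]^{S_j}$ into at most $C\epsilon^{-2(r-1)}$ boxes with sides at most $\epsilon^2$. If $S_j$ is empty, use one trivial box. Discard each box $I$ for which

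$$P(\mathbf V\in I)<\epsilon^{2r-1}\quad\text{or}\quad P(|G_j|>b\mid\mathbf V\in I)>\epsilon.$$

The discarded boxes have total probability at most $C\epsilon$.

Let $Q_I$ be the continuous conditional density of $X_j/\sigma$ given $\mathbf V\in I$. The probability that $(X_j,\mathbf V)$ has a coordinate outside $[-K_1,K_1]$ is at most $\pi_0/5$. The probability that $|X_j|\le K_1$ and $\mathbf V$ lies in a box $I$ with $Q_I(X_j/\sigma)<c_0$ is at most $2K_1c_0/\sigma=\pi_0/5$. Hence there are a retained box $I$, a point $\mathbf v_0\in I$ and $|x_0|\le K_1$ such that

$$Q_I(x_0/\sigma)\ge c_0,\qquad|\nabla_a^mh_j(x_0,\mathbf v_0)|\ge\delta.$$

We apply Lemma 2 under $P(\cdot\mid\mathbf V\in I)$, with $Z=Z_j$ and

$$X=\frac{X_j-x_0}\sigma,\qquad G=\frac{G_j}b,\qquad L=\frac{h_j(X_j,\mathbf V)-h_j(x_0,\mathbf v_0)+G_j}b,$$

$$h(x)=\frac{h_j(x_0+\sigma x,\mathbf v_0)-h_j(x_0,\mathbf v_0)}b.$$

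Conditions (a) and (b) hold by construction. By (C2), the left side of (c) is at most $Ce^{CR}\epsilon^2\le\epsilon$.

For (d), note that both terms in the definition of $w_j$ are even and 1-Lipschitz in $t$. Therefore

$$|E(\mathbf 1_Be^{itX_j})|\le P(B)e^{-\sigma^2t^2/2}+3\tau\qquad(B\in\mathcal B_j,\ |t|\le\sqrt n).$$

Since $\Psi_j$ is strictly increasing, $\{L\le y,\mathbf V\in I\}$ belongs to $\mathcal B_j$. Also $\epsilon^{-3}/\sigma\le n^{1/4}/\sigma\le\sqrt n$, because $n\ge\tau_0^{-2}$. Dividing by $P(\mathbf V\in I)$ gives (d), since $3\tau/\epsilon^{2r-1}=3\epsilon^5\le\epsilon^4$.

Lemma 2 now yields $\delta\le CbR^{-m}\le C\Lambda^{k-m}$.

For the second statement, repeat the construction with $\delta=0$. On $|z|\le13R$ we have $|h|\le Ce^{CR}\le e^{R^2}$. Lemma 2 gives $|h_j(z)-h_j(x_0)|\le Cb$ on $|z-x_0|\le\sigma R/2$. For large $R$ this disc contains $|z|\le\sigma R/4$, and the statement follows. ∎

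### A.5. Proof of Theorem 3

Work on the event $\max_j|\widehat w_j-w_j|\le\tau_n$. An inactive predictor has $w_j=0$ and is not selected. For an index covered by the second statement, Theorem 2 with $\tau=2\tau_n$ rules out $w_j\le2\tau_n$, provided $C$ is large and $\tau_*$ is small. Hence $\widehat w_j>\tau_n$. ∎

### A.6. Proofs of Theorem 4 and Corollary 1

We first construct a scalar confounder that cancels a given effect.

**Lemma 3.** *There are positive constants $\gamma,c,K_0,R_0$, depending only on $\sigma$, with the following property. Let $R\ge R_0$. Let $h$ be entire and real on $\mathbb R$, with $h(0)=0$ and $|h|\le\gamma R$ on $|z|\le R$. Then there is a pair $(U,G)$ such that:*

- *$U\sim N(0,\bar\sigma^2)$, $|G|\le R$, and $P(|G|>K_0u)\le2e^{-u^2}$ for $u\ge1$;*
- *for $X=U+\sigma Z$, with $Z\sim N(0,1)$ independent of $(U,G)$, the law of $(X,h(X)+G)$ is within total variation distance $e^{-cR^2}$ of $N(0,I_2)$.*

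*Proof.* Call a quantity *negligible* if it is $O(e^{-cR^2})$, with constants depending only on $\sigma$ and $\gamma$. We want $(X,G)$ to have approximately the density

$$f(x,g)=\varphi(x)\varphi(g+h(x)).$$

Put $\kappa=\sigma^{-2}-1$ and take $\gamma\le\min(1/4,\kappa/40)$, to be reduced once more below. On $|z|\le R/2$, Cauchy's estimates give $|h'|\le2\gamma$, $|h''|\le8\gamma/R$ and $|h'''|\le48\gamma/R^2$. In particular $|\operatorname{Im}h(u+it)|\le2\gamma|t|$, so

$$|f(u+it,g)|\varphi_\sigma(t)\le Ce^{-u^2/2-\kappa t^2/4}\qquad(|u|,|t|\le R/4).\tag{7}$$

For $|u|\le R/4$ and $|g|\le R$, define

$$f^*(u,g)=\int_{-R/4}^{R/4}f(u+it,g)\varphi_\sigma(t)\,dt,$$

and set $f^*=0$ elsewhere. This function is real, by conjugate symmetry, and $|f^*|\le Ce^{-u^2/2}$. We verify three further properties.

*(I) Convolution in $u$ recovers $f$.* We have

$$(f^**\varphi_\sigma)(x,g)=\iint_{|u|,|t|\le R/4}f(u+it,g)\varphi_\sigma(t)\varphi_\sigma(u-x)\,du\,dt\qquad(|g|\le R).$$

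Let $|x|\le R/8$. The Gaussian weight is radial about $x$. By the mean value property, the disc of radius $R/8$ about $x$ contributes $f(x,g)\{1-e^{-R^2/(128\sigma^2)}\}$. The rest of the square is negligible by (7). Outside $\{|x|\le R/8,|g|\le R\}$, both $f$ and $|f^*|*\varphi_\sigma$ have negligible mass. Hence $\|f^**\varphi_\sigma-f\|_1$ is negligible.

*(II) The first marginal of $f^*$ is nearly Gaussian.* For $|z|\le R$, the integral $\int_{-R}^R\varphi(g+h(z))\,dg$ differs negligibly from one. Also $\int_{\mathbb R}\varphi(u+it)\varphi_\sigma(t)\,dt=\varphi_{\bar\sigma}(u)$, and the modulus of this integrand is at most $Ce^{-u^2/2-\kappa t^2/2}$. Thus $\int f^*(\cdot,g)\,dg$ differs negligibly from $\varphi_{\bar\sigma}$ in $L^1$.

*(III) The negative part of $f^*$ is negligible.* This is immediate for $|u|>\gamma R$. For $|u|\le\gamma R$ and $|g|\le R$, $f^*(u,g)$ is a fixed positive multiple of $\int_{-R/4}^{R/4}e^{\Phi(u+it)}dt$, where

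$$\Phi(z)=\frac{(z-u)^2}{2\sigma^2}-\frac{z^2}2-\frac{(g+h(z))^2}2.$$

On $|z|\le R/2$ we have $|\Phi''-\kappa|\le20\gamma\le\kappa/2$ and $|\Phi'''|\le C/R$. Moreover $|\Phi'(u)|\le5\gamma R$. For small $\gamma$, therefore, $\Phi'$ has a real zero $z_0\in[-R/4,R/4]$ with $|z_0-u|\le10\gamma R/\kappa$.

Move the vertical segment of integration from $u$ to $z_0$. On the two horizontal sides, the calculation behind (7) gives

$$\operatorname{Re}\Phi\le\frac{(10\gamma R/\kappa)^2}{2\sigma^2}-\frac{\kappa R^2}{64}\le-\frac{\kappa R^2}{128}$$

for small $\gamma$. These sides are negligible. On the new segment, $\Phi(z_0+it)-\Phi(z_0)$ has real part at most $-\kappa t^2/4$ and equals $-\Phi''(z_0)t^2/2+O(|t|^3/R)$. The integral over this segment is real, and it equals

$$e^{\Phi(z_0)}\Big\{\sqrt{2\pi/\Phi''(z_0)}+O(1/R)\Big\}.$$

It is positive for large $R$, which proves (III).

Let $(U',G)$ have density proportional to the positive part of $f^*$. By (II) and (III), this density is negligibly far from $f^*$ in $L^1$. A maximal coupling provides $U\sim N(0,\bar\sigma^2)$ with $P(U\ne U')$ negligible. By (I), the law of $(U+\sigma Z,G)$ is negligibly far from $f$. Under $f$, the pair $(X,h(X)+G)$ is exactly $N(0,I_2)$.

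It remains to check the tail of $G$. Under $f$, $G=\zeta-h(X)$ with $\zeta$ standard normal, and $|h(X)|\le|X|$ when $|X|\le R/2$. Hence the constructed variable satisfies $P(|G|>v)\le Ce^{-cv^2}$ for $0\le v\le R$. Since $|G|\le R$, this holds for all $v\ge0$, which gives $K_0$. ∎

*Proof of Theorem 4.* Choose $R=R_n$ so that the distance in Lemma 3 is at most $n^{-2}$. Put $s=K/K_0$ if $k=1$, and $s=K/R$ if $k=0$. For small $c$, Lemma 3 applies to $\{h-h(0)\}/s$. Multiply the resulting remainder by $s$ and call it $G$. It satisfies the tail bound in (C2).

For an index $J$ and a unit vector $\theta\in\mathbb R^{p_0}$, construct a distribution as follows. Let $\mathbf W\sim N(0,I_{p_0})$ and $U=\bar\sigma\,\theta^\top\mathbf W$. Draw $G$ from its conditional law given $U$. Set $X_J=U+\sigma Z$ and $Y=h(X_J)+G$, and let the other predictors be independent standard normal variables. This distribution has the stated structure.

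Now draw $\theta$ uniformly from the sphere, and let $\mathbb W$ be the $n\times p_0$ matrix of sampled controls. We use two known total variation bounds:

- For $n\le p_0-4$, the first $n$ coordinates of $\sqrt{p_0}\,\theta$ are within $2(n+3)/(p_0-n-3)$ of $N(0,I_n)$ (Diaconis and Freedman, 1987).
- $N(0,\Sigma)$ is within $\frac32\|\Sigma-I_n\|_F$ of $N(0,I_n)$ (Devroye, Mehrabian and Reddad, 2018).

Given $\mathbb W$, the vector $\mathbb W\theta$ depends on only $n$ orthonormal coordinates of $\theta$. The first bound compares it with $N(0,\mathbb W\mathbb W^\top/p_0)$. Furthermore,

$$E\|\mathbb W\mathbb W^\top/p_0-I_n\|_F^2=n(n+1)/p_0.$$

So, at a total variation cost of $Cn/\sqrt{p_0}$, we may replace $\mathbb W\theta$ by a standard normal vector independent of $\mathbb W$.

After this replacement, Lemma 3 shows that the whole sample is within $1/n$ of a law $P_*$. Under $P_*$ all variables are independent, the predictors and controls are standard normal, and $Y\sim N(h(0),s^2)$. This law does not depend on $J$, and some $J$ has $P_*(J\in\widetilde{\mathcal A})\le d/p$. For that $J$ the claimed bound holds on average over $\theta$, and hence for some $\theta$. ∎

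*Proof of Corollary 1.* When $\log p\le n^\xi$, $\log(1/\tau_n)$ is of order $\log n$. The first statement therefore follows from Theorem 3.

For the second, apply Theorem 4 to $h(x)=cKR_n^{k-m}x^m$. Its coefficient tends to zero, so it satisfies the Lipschitz bound in (C2) for large $n$. Its difference $\nabla_\sigma^mh$ is the constant $m!\,\sigma^mcKR_n^{k-m}$, which gives (C3). ∎

### A.7. The last row of Example 2

Let $L=\beta|X_j|+G_j$, and let $t$ be the first point of $\mathcal G_n$ above $\sqrt{\log n}/\sigma$. Then $e^{-\sigma^2t^2/2}\le n^{-1/2}$, so $|E(G_je^{itX_j})|\le Cn^{-1/2}$.

The second distributional derivative of $|x|\varphi(x)$ is a point mass $2\varphi(0)$ at zero plus an integrable function. By the Riemann–Lebesgue lemma, $|E(|X_j|e^{itX_j})|\ge\varphi(0)/t^2$ for large $n$.

Put $b=C\sqrt{\log n}$ and $L_b=b-\int_{-b}^b\mathbf 1\{L\le y\}\,dy$, which is $L$ clipped to $[-b,b]$. Since $L$ is sub-Gaussian, $E|L-L_b|\le n^{-1/2}$ for large $C$. The definition of $w_j$ gives $|E(L_be^{itX_j})|\le2bw_j+3bn^{-1/2}$. Combining these bounds,

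$$|\beta|\le C(\log n)^{3/2}(w_j+n^{-1/2}).$$

The stated size of $\beta$ therefore forces $w_j>2\tau_n$, and Theorem 1 applies. ∎
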